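# On the Global Optimization of Catastrophic Risk Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing coverages of spatially dependent risks under a bound on the probability of ruin is a nonconvex problem in many variables. We show that the geography of catastrophes makes global optimization possible. Locations form a planar grid, and damage varies regularly and decays at least as a power of the distance from an epicentre. The joint distribution of epicentres, sizes and intensities is arbitrary and is known only through simulation. Fix an accuracy $\eta$, the regularity constants, the numbers of insurers and climate states, and a limit on the ratio of total premiums to capital. A Monte Carlo method then finds, with high probability, a portfolio with ruin probability at most $\varepsilon$ whose linear objective is at least $1-\eta$ times the global optimum at level $(1-\eta)\varepsilon$. Its running time is polynomial in the number of locations, the horizon, $1/\varepsilon$ and the magnitude of the monetary data. If damage decays but is irregular, the guarantee holds relative to slightly enlarged catastrophes. Under standard complexity hypotheses this enlargement cannot be omitted, and the running time cannot be made polynomial in $1/\eta$.

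**Keywords:** Catastrophes, Insurance, Ruin probability, Chance constraints, Global optimization, Monte Carlo, Approximation scheme.

## 1 Introduction

An insurer of independent risks can describe its portfolio by a few aggregate characteristics. An insurer of catastrophic risks also needs a map, since the safety of one more contract depends on what has been written nearby. The meaning of "nearby" changes from event to event: the same house may be hit by a local storm or by a distant earthquake. A catastrophe model can evaluate any given portfolio, but the number of essentially different portfolios is exponential in the number of locations.

Ermoliev, Ermolieva, MacDonald and Norkin [5] asked how such "if–then" evaluations can be turned into a method of design. They replaced the constraint on ruin by a nonsmooth penalty and proposed a stochastic quasigradient procedure aimed at stationary points. Later gradient methods for chance constraints and ruin probabilities [10], [17] are also local. Convex approximations based on conditional value-at-risk [16] and their refinements [9] give feasible solutions which need not be near the optimum. For general chance constraints, constant-factor guarantees are ruled out by an inapproximability result [18]. Approximation schemes are known for independent risks [4], [12], but they rely on that independence.

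The aim of this paper is to show that polynomially many "if–then" evaluations suffice to come arbitrarily close to the global optimum. We assume that each catastrophe obeys a regular attenuation law in the plane. We also fix the accuracy, the numbers of insurers and climate states, and a limit on premiums relative to capital. The monetary data are integers, and their magnitude enters the running time. Nothing is assumed about the distribution of events. They may overlap in any way, their sizes may range from one location to the whole region, and each may damage every location. We know of no earlier guarantee of this kind for such dependent risks.

The closest geometric result concerns the maximum exposure problem of Kumar, Sintos and Suri [11], in which a given number of ranges are deleted so as to uncover as many points as possible. It corresponds to one period, one insurer and losses that are always ruinous. They obtain an approximation scheme for translates of one rectangle.

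We use the shifted dissections of Hochbaum and Maass [7] and Arora [1], and the aggregation of distant sources familiar from [3], [6]. The main obstacle is that a small catastrophe on the boundary of a large cell cannot be neglected, because it may decide whether the ruin constraint holds. Recording all exposures near the boundary gives too many states. Coding boundary data by differences is an idea from [2], but exposures, unlike the distances coded there, can vary abruptly. We show that, after cancelling contracts of small total value, all exposures relevant to a boundary can be described by logarithmically many bits.

Section 2 describes the model. Section 3 reduces the probability of ruin to a few additive characteristics. Section 4 constructs a short list of portfolios and proves the main results, Theorems 4.2 and 4.3. Section 5 gives hard examples, and Section 6 contains concluding remarks.

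## 2 Stochastic Optimization Model

### 2.1 Risk Reserves

The region is a grid $J=\{0,\dots,\Delta-1\}^2$ of $m=\Delta^2$ locations, where $\Delta=2^{L-1}$. Distances $|\cdot|$ are taken in the maximum norm. Location $j$ has property value $W_j\ge0$.

A catastrophe $\omega=(c,r,f)$ consists of an epicentre $c\in J$, a radius $r\in[1,\Delta]$ and a damage field $f:J\to[0,1]$. It causes the loss $W_jf(j)$ at $j$. Insurer $i=1,\dots,n$ covers a fraction $q_{ij}$ of this loss, where

$$q_{ij}\ge0,\qquad \sum_i q_{ij}\le1. \tag{1}$$

Its claim and its net premium per period are

$$X_i(q,\omega)=\sum_j q_{ij}W_jf(j),\qquad \pi_i(q)=\sum_j\pi_{ij}q_{ij}.$$

Starting from capital $u_i$, its risk reserve is

$$R_i^t(q)=u_i+t\pi_i(q)-\sum_{s\le t}X_i(q,\omega_s),\qquad t=1,\dots,T.$$

A period without a catastrophe has $f=0$. The probability of ruin is

$$\psi(q)=\mathbf P\{R_i^t(q)<0\text{ for some } i\le n,\ t\le T\}.$$

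To allow persistence in time, let $\theta_1,\dots,\theta_T$ be an arbitrary random sequence of climate states in $\{1,\dots,G\}$. Given this sequence, the $\omega_t$ are independent with distributions $P_{\theta_t}$. A catastrophe model can simulate the climate sequence and can sample from each $P_\theta$. Each simulation counts as one operation.

### 2.2 Patterns of Catastrophes

For a given catastrophe put $\rho(j)=\max\{r,|j-c|\}$. Let $K\ge2$ be an integer and let $\gamma>0$. We consider two assumptions, imposed on every possible catastrophe.

(i) *Attenuation.* If $\rho(j')\ge K\rho(j)$, then $f(j')\le K\big(\rho(j)/\rho(j')\big)^\gamma f(j)$.

(ii) *Regularity.* If $|j'-j|\le\rho(j)/2$, then $f(j')\le\big(1+K|j'-j|/\rho(j)\big)f(j)$.

**Remark 2.1** Both assumptions hold for the attenuation laws

$$f(j)=z\,\big(1+\|U(j-c)\|_2/r\big)^{-p},$$

where $p$ ranges over a compact subset of $(0,\infty)$ and the matrices $U,U^{-1}$ are uniformly bounded. Indeed, the bracket is comparable to $\rho(j)/r$, and the gradient of its logarithm is $O(1/\rho(j))$. The parameters $c,r,z,p,U$ may have any joint distribution. Assumption (i) alone holds for every field that vanishes when $|j-c|>r$, however irregular it is.

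For irregular fields we treat the fine geographical pattern from a worst-case point of view, in the spirit of Remark 2.3 of [5]. For $0\le\eta\le1/2$ define the enlarged field

$$f^\eta(j)=(1+\eta)\max\{f(j'):\ j'\in J,\ |j'-j|\le\eta\rho(j)\}.$$

Let $X^\eta$ and $\psi^\eta$ be the claims and ruin probability computed with $f^\eta$. Under (ii),

$$f\le f^\eta\le(1+\eta)(1+K\eta)f. \tag{2}$$

### 2.3 Optimal Coverages

Let $Q$ be the set of portfolios satisfying (1) and

$$T\pi_i(q)\le\kappa u_i,\qquad i=1,\dots,n,$$

where $\kappa\ge1$ limits the ratio of total premiums to capital. The goal function is $V(q)=\sum_{i,j}v_{ij}q_{ij}$. It may represent expected profits, expected covered losses, or a weighted sum of these. For $0<\varepsilon<1$ put

$$V^*_\eta(\varepsilon)=\max\{V(q):\ q\in Q,\ \psi^\eta(q)\le\varepsilon\}. \tag{3}$$

The maximum exists because $q=0$ is feasible and $\psi^\eta$ is lower semicontinuous by Fatou's lemma. The original problem is the case $\eta=0$.

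We assume that $W_j,\pi_{ij},v_{ij}$ are nonnegative integers and the $u_i$ are positive integers. The *size* of the problem is an integer $S\ge16$ that bounds these numbers, the numbers $\Delta,T,\kappa,1/\varepsilon$, and the bit lengths of all other data, which are rational. Constants in $O(\cdot)$ may depend on $n,G,K,\gamma$ and the accuracy.

**Remark 2.2** Assumptions (i) and (ii) do not make convex approximations accurate. Let $n=T=u_1=1$, with no premiums and a single property of value $W\ge2$. Let $f\equiv1$ with probability $\varepsilon/2$ and $f\equiv0$ otherwise, with $r=\Delta$. Full coverage is feasible, while the conditional value-at-risk constraint permits only the fraction $2/W$.

## 3 Probability of Ruin and Additive Risk Functions

We first show that ruin is controlled by the frequencies of rounded large claims and the means of small claims. Such summaries are used for independent items in [12]. Here we need a bound that holds along the whole trajectory and has small error relative to $\varepsilon$.

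Let $1/\alpha\ge5$ be an integer, and put

$$b=\frac{\alpha^2}{\lceil\ln(3n/(\alpha\varepsilon))\rceil},\qquad \bar b=2\kappa+3,\qquad \delta=\frac{\alpha}{2\lceil\bar b/b\rceil}. \tag{4}$$

For $0\le y\le b$ let $\sigma(y)=y$ and $\varphi(y)=0$. For $y>b$ let $\sigma(y)=0$, and let $\varphi(y)$ be the least number $b(1+\alpha)^k$, $k=1,2,\dots$, that is at least $\min\{y,\bar b\}$. Functions of vectors and inequalities between vectors are understood coordinatewise.

**Lemma 3.1** *Let $\xi_1,\xi_2,\dots$ be independent with values in $[0,b]$, and let $e_t=\sum_{s\le t}\mathbf E\xi_s$. Each of the events*

$$\Big\{\exists t:\ \sum_{s\le t}\xi_s>(1+\alpha)e_t+\alpha\Big\},\qquad \Big\{\exists t:\ \sum_{s\le t}\xi_s<(1-\alpha)e_t-\alpha\Big\}$$

*has probability at most $e^{-\alpha^2/b}\le\alpha\varepsilon/(3n)$.*

**Proof 3.1** By convexity,

$$\mathbf E e^{\pm\alpha\xi_s/b}\le\exp\big((e^{\pm\alpha}-1)\mathbf E\xi_s/b\big)\le\exp\big((\pm\alpha+\alpha^2)\mathbf E\xi_s/b\big).$$

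Hence $\exp\big(\pm\frac\alpha b[\sum_{s\le t}\xi_s-(1\pm\alpha)e_t]\big)$ are nonnegative supermartingales starting at 1. The maximal inequality gives the result. ∎

**Theorem 3.1** *Let $(Y_t)_{t\le T}$ and $(Y_t^*)_{t\le T}$ each be a sequence of independent vectors in $\mathbb R^n_+$. Suppose that for all $t$ and all $z\ne0$*

$$\mathbf P\{\varphi(Y_t)=z\}\le(1+\delta)\mathbf P\{\varphi(Y_t^*)=z\},\qquad \mathbf E\sigma(Y_t)\le(1+\delta)\mathbf E\sigma(Y_t^*). \tag{5}$$

*Then for any numbers $D_{it}\in[1,1+\kappa]$,*

$$\mathbf P\Big\{\exists i,t:\sum_{s\le t}Y_{is}>(1+7\alpha)D_{it}\Big\}\le(1+\alpha)\,\mathbf P\Big\{\exists i,t:\sum_{s\le t}Y^*_{is}>D_{it}\Big\}+\alpha\varepsilon. \tag{6}$$

**Proof of Theorem 3.1** Put $e_{it}=\sum_{s\le t}\mathbf E\sigma(Y^*_{is})$. Call a sequence $(z_s)$ of rounded vectors *dangerous* if, for some $i,t$,

$$\frac1{1+\alpha}\sum_{s\le t}z_{is}+(1-\alpha)e_{it}>D_{it}+\alpha. \tag{7}$$

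Since $\bar b>(1+\alpha)(1+\kappa+\alpha)$, inequality (7) holds whenever $\sum_{s\le t}z_{is}\ge\bar b$. Let $p$ and $p^*$ be the probabilities that $(\varphi(Y_s))$ and $(\varphi(Y_s^*))$ are dangerous.

We always have $y\ge\varphi(y)/(1+\alpha)+\sigma(y)$. By Lemma 3.1, the probability on the right of (6) is therefore at least $p^*-\alpha\varepsilon/3$.

Suppose that $(\varphi(Y_s))$ is not dangerous. Then all $Y_{is}<\bar b$, so $Y_{is}\le\varphi(Y_{is})+\sigma(Y_{is})$. Outside an event of probability $\alpha\varepsilon/3$, Lemma 3.1 and (5) give, for all $i,t$,

$$\sum_{s\le t}Y_{is}\le\sum_{s\le t}\varphi(Y_{is})+(1+\alpha)^2e_{it}+\alpha\le(1+4\alpha)(D_{it}+\alpha)+\alpha\le(1+7\alpha)D_{it}.$$

Here we used $(1+\alpha)^2\le(1+4\alpha)(1-\alpha)$. Thus the left side of (6) is at most $p+\alpha\varepsilon/3$.

It remains to show that $p\le(1+\alpha)p^*$. A dangerous sequence has a set of at most $\lceil\bar b/b\rceil$ terms that keep it dangerous when all other terms are replaced by zero. To see this, keep all nonzero terms of the sum in (7), or any $\lceil\bar b/b\rceil$ of them if there are more.

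Now retain each $\varphi(Y_s)$ independently with probability $1/(1+\delta)$, and replace it by zero otherwise. The thinned sequence is dangerous with probability at least

$$(1+\delta)^{-\lceil\bar b/b\rceil}p\ge p/(1+\alpha).$$

By (5), each thinned term can be coupled with $\varphi(Y_s^*)$ so that it equals either $\varphi(Y_s^*)$ or zero. Increasing terms preserves (7), so $p^*\ge p/(1+\alpha)$. ∎

## 4 Multiscale Monte Carlo Optimization

Assumption (i) is in force throughout this section. Put $M=2nmTS/\alpha$. A *grid portfolio* is a portfolio satisfying (1) whose coverages are multiples of $1/M$.

### 4.1 Aggregated Exposures

Translate the region by a *shift* $\zeta\in J$, so that it lies in the square $\{0,\dots,2^L-1\}^2$. The dyadic subsquares of side $2^k$ are the *cells of level $k$*, $0\le k\le L$. They form a tree whose root is the whole square. The distance between two cells of the same level is the maximum-norm distance between their row and column indices.

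Let $A=K/\alpha$ and $\Lambda=2A+1$. With a cell $C$ we associate four sets of cells of the same level.

- The *window* $\mathcal N(C)$ consists of the cells at distance at most $\Lambda$ from $C$.
- The *block* consists of the cells at distance at most 1 from $C$.
- The *core* consists of the cells whose parents are at distance at most $A$ from the parent of $C$.
- The *ring* consists of the cells of the core at distance more than $A$ from $C$.

The ring of the root is empty. The block, core and ring all lie in the window. For a cell $C$ other than the root, the core of $C$ and the rings of its proper ancestors partition the square. This follows by induction on the level, since the core of $C$ covers exactly the cells within distance $A$ of its parent.

The exposure of a grid portfolio in a cell $B$ is the vector $x(B)$ with coordinates $x_i(B)=\sum_{j\in B}W_jq_{ij}$. We describe exposures by integer labels, with values

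$$\langle0\rangle=0,\qquad \langle h\rangle=(1+\alpha)^{h-1}/M\quad(h\ge1).$$

Let $H=O(\ln S)$ be the least label with $\langle H\rangle\ge mS$. A *labelling* assigns a vector $h(B)\in\{0,\dots,H\}^n$ to every cell. It *covers* $q$ if $x(B)\le\langle h(B)\rangle$ for all $B$. The least covering labelling $h^q$ satisfies $\langle h^q(B)\rangle\le(1+\alpha)x(B)$, and it does not decrease from a cell to its parent.

Let $\mu(C)$ be the coordinatewise maximum of $h$ over the block of $C$. Fix a positive integer $a$ such that

$$(1+\alpha)^{1-a}(2\Lambda+1)^2K/(1-2^{-\gamma})\le\alpha. \tag{8}$$

For $B$ in the ring of $C$ define the *truncated label*

$$h_C(B)=\max\{h(B),\ \mu(C)-a\}.$$

Truncation forgets distant exposures that are very small compared with nearer ones.

The *base cell* $C_\omega$ of a catastrophe is the cell containing its epicentre at the largest level $k_\omega$ with $2^{k_\omega}\le\alpha r$. If there is no such level, put $k_\omega=0$. Write $C_k$ for the ancestor of $C_\omega$ at level $k$. Write $f(B)$ for the maximum of $f$ over the locations in $B$, or zero if there are none. Define

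$$Y(h,\omega)=\sum_{B\in\operatorname{core}(C_\omega)}f(B)\langle h(B)\rangle+\sum_{k>k_\omega}\ \sum_{B\in\operatorname{ring}(C_k)}f(B)\langle h_{C_k}(B)\rangle. \tag{9}$$

**Lemma 4.1** *If $h$ covers $q$, then $X(q,\omega)\le Y(h,\omega)$. If $h\le h^q$, then $Y(h,\omega)\le X^{2\alpha}(q,\omega)$.*

**Proof 4.1** The cells in (9) partition the square, which gives the first statement.

For the second, use $\langle h_C(B)\rangle\le\langle h(B)\rangle+(1+\alpha)^{-a}\langle\mu(C)\rangle$. A core cell has diameter $2^{k_\omega}-1\le\alpha r$. A location $j'$ in the ring of $C_k$ has $\rho(j')>A2^k$. Hence every cell $B$ in (9) has diameter at most $\alpha\rho(j)$ for all $j\in B$. The terms $f(B)\langle h(B)\rangle$ therefore contribute to coordinate $i$ at most

$$(1+\alpha)\sum_jW_jq_{ij}\max\{f(j'):|j'-j|\le\alpha\rho(j)\}.$$

The remaining terms contribute at most

$$(1+\alpha)^{1-a}\sum_jW_jq_{ij}\sum_{\substack{k>k_\omega\\ j\text{ in the block of }C_k}}\ \sum_{B\in\operatorname{ring}(C_k)}f(B). \tag{10}$$

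For a given $j$, let $k_j$ be the least index in the middle sum. Then $|j-c|<2^{k_j+1}$ and $r<2^{k_j}/\alpha$, so $\rho(j)\le2^{k_j}/\alpha$. For $k\ge k_j$, every location $j'$ in the ring of $C_k$ thus has $\rho(j')/\rho(j)\ge K2^{k-k_j}$. Assumption (i) gives $f(B)\le K2^{-\gamma(k-k_j)}f(j)$.

A ring has at most $(2\Lambda+1)^2$ cells. By (8), expression (10) is at most $\alpha X_i(q,\omega)$. Adding the two bounds proves the lemma. ∎

### 4.2 Exposures Near Boundaries

We now cancel some contracts in order to simplify the labelling. For $d\ge1$, call a cell *$d$-marginal* if it has an ancestor $d$ levels above it and its window is not contained in that ancestor. For a grid portfolio $q$ and a cell $B$ with parent $B^+$, put

$$\operatorname{drop}(B)=\sum_{i=1}^n\big(h_i^q(B^+)-h_i^q(B)\big)\ge0.$$

A single drop may be large, but the drops along any branch of the tree sum to at most $nH$.

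Let $d_0$ be the least integer with

$$2^{d_0}\ge8\Lambda(n+1)(L+nH)/\alpha.$$

Then $2^{d_0}=O(\ln S)$. *Delete* a cell $B$ if, for some $1\le d\le d_0$,

$$B\text{ is $d$-marginal}\quad\text{and}\quad1+\operatorname{drop}(B)\ge4^{d_0-d}. \tag{11}$$

Let $q^\circ$ equal zero at the locations in deleted cells and equal $q$ elsewhere. Let $h^\circ(B)=0$ if $B$ is contained in a deleted cell, and $h^\circ(B)=h^q(B)$ otherwise. The surviving labels are not recomputed. Thus $h^\circ$ covers $q^\circ$, satisfies $h^\circ\le h^q$, and does not decrease from a cell to its parent.

**Lemma 4.2** *For every grid portfolio $q$ there is a shift for which*

$$V(q^\circ)\ge(1-\alpha)V(q),\qquad \pi_i(q^\circ)\ge(1-\alpha)\pi_i(q),\quad i=1,\dots,n.$$

**Proof 4.2** Choose $\zeta$ uniformly in $J$. Fix a location $j$, and let $B_k$ be its cell of level $k$. This cell can be $d$-marginal only if $k+d\le L-1$.

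Condition on $\zeta$ modulo $2^{k+1}$. This determines which locations lie in $B_k$ and $B_{k+1}$, and hence determines $\operatorname{drop}(B_k)$. The row index of $B_k$ within $B_{k+d}$ remains uniform over the $2^{d-1}$ values of one parity, and so does the column index.

If $B_k$ is $d$-marginal, one of these two indices is among the first $\Lambda$ or the last $\Lambda$. At most $\Lambda$ such values have a given parity. The conditional probability of being $d$-marginal is therefore at most $4\Lambda2^{-d}$. By Markov's inequality, the probability that $j$ lies in a deleted cell is at most

$$\sum_{k<L}\sum_{d=1}^{d_0}4\Lambda2^{-d}\,4^{d-d_0}\,\mathbf E\big(1+\operatorname{drop}(B_k)\big)\le8\Lambda2^{-d_0}(L+nH)\le\frac\alpha{n+1}.$$

The $n+1$ functions $V,\pi_1,\dots,\pi_n$ are linear with nonnegative coefficients. Omitting those that vanish at $q$, the expected sum of their relative losses is at most $\alpha$. For some shift the sum itself is at most $\alpha$. ∎

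The next definitions describe what a cell and the rest of the region need to know about each other. The *interface* $I(C)$ of a cell $C$ other than the root consists of the cells, of level not exceeding that of $C$, whose windows contain both a cell inside $C$ and a cell outside $C$. The interface of the root is the root alone. In both cases $\mathcal N(C)\subseteq I(C)$. The *far field* of $C$ is the array of truncated labels on the rings of all its proper ancestors.

**Lemma 4.3** *For each shift and each cell $C$ one can construct, in time $S^{O(1)}$, a family of pairs with the following property. For every grid portfolio $q$, the family contains the pair formed by the restriction of $h^\circ$ to $I(C)$ and the far field of $C$ under $h^\circ$.*

**Proof 4.3** We describe each member of the pair by $O(\ln S)$ bits. The family is obtained by enumerating the descriptions. The case of the root is immediate, so let $C$ have level $\ell<L$.

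*The interface.* If $B\in I(C)$ has level below $\ell$, then its parent also belongs to $I(C)$, because taking parents does not increase distances. The cells of $I(C)$ at level $\ell-d$ lie within distance $\Lambda$ of the boundary of $C$. Their number is at most

$$(2^d+2\Lambda)^2-\max\{2^d-2\Lambda,0\}^2\le16\Lambda^22^d.$$

For $d\ge1$ all of them are $d$-marginal.

The labels at $d=0$ take $O(\ln H)$ bits. All interface cells at $d=d_0$ are deleted by (11), so all labels at $d\ge d_0$ vanish. For $1\le d<d_0$, rule (11) shows that a label is either zero or the label of the parent minus a nonnegative vector with entries below $4^{d_0-d}$. Given the parent, it takes at most $3n(d_0-d)$ bits. The total over these levels is at most

$$\sum_{1\le d<d_0}48n\Lambda^2\,2^d(d_0-d)\le96n\Lambda^22^{d_0}=O(\ln S).$$

*The far field.* Let $C_k$ be the ancestors of $C$, and put $\mu_k=\mu(C_k)$, with $\mu_k=\mu_L$ for $k>L$. The parents of the cells of a block lie in the next block. Each coordinate of $(\mu_k)_{\ell<k\le L}$ is therefore a nondecreasing sequence in $\{0,\dots,H\}$, and it takes at most $L+H$ bits.

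Choose a constant integer $a_1$ with $2^{a_1}\ge\Lambda$. A cell $B$ in the ring of $C_k$ has an ancestor in the block of $C_{\min\{k+a_1,L\}}$. Hence

$$\mu_k-a\le h^\circ_{C_k}(B)\le\mu_{k+a_1}.$$

Given $(\mu_k)$, coordinate $i$ of this label takes at most $a+\mu_{i,k+a_1}-\mu_{i,k}$ bits. Summing over coordinates, ring cells and levels gives at most $n(2\Lambda+1)^2(aL+a_1H)=O(\ln S)$ bits. ∎

### 4.3 A Short List of Portfolios

Suppose that a *catalogue* is given, consisting of a list $\Omega_\theta$ of $N=S^{O(1)}$ catastrophes for each climate state. Repeated events count as different entries. Fix positive rational units $w_1,\dots,w_n$ of bit length $S^{O(1)}$.

Let $y=(y_\omega)$ be a family of claim vectors indexed by part of the catalogue. Its *signature* $s(y)$ consists of the numbers

$$\#\{\omega\in\Omega_\theta:\varphi(y_\omega/w)=z\},\qquad \sum_{\omega\in\Omega_\theta}\sigma(y_{i\omega}/w_i),$$

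for all $\theta$, all $i$ and all rounded vectors $z\ne0$. Only the entries indexing $y$ are included. Signatures add over disjoint parts of the catalogue.

**Theorem 4.1** *Under (i), a list of grid portfolios with the following property can be computed in time*

$$S^{O(1)}\exp\big(O(\ln^{n+1}(\kappa\ln S))\big). \tag{12}$$

*For every grid portfolio $q$ there are a listed portfolio $q'$ and families $y,y^*$, indexed by the whole catalogue, such that*

$$V(q')\ge(1-\alpha)V(q),\qquad(1-\alpha)\pi_i(q)\le\pi_i(q')\le\pi_i(q), \tag{13}$$

$$X(q',\omega)\le y_\omega,\qquad y^*_\omega\le X^{2\alpha}(q,\omega),\qquad s(y)\le(1+\delta)s(y^*). \tag{14}$$

**Proof of Theorem 4.1** We run a dynamic program for each of the $m$ shifts.

*States.* A state of a cell $C$ consists of a pair from the family of Lemma 4.3 and of $2n+1$ totals: the exposures, premiums and value of the contracts in $C$. The totals are multiples of $1/M$ not exceeding $mS$. We require the exposure to be at most the value of the label that the state gives to $C$. Each cell has $S^{O(1)}$ states.

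States of a cell and its four children are *compatible* if three conditions hold:

1. The totals of the children add up to those of the cell.
2. The labels agree wherever two of the five interfaces overlap.
3. The far field of each child consists of the far field of the cell and the truncated labels on the ring of the cell, computed from its window.

A *plan* for $C$ assigns compatible states to $C$ and all its descendants. It also assigns grid coverages to the locations in $C$, in agreement with the totals at the leaves. Leaves outside the region have zero totals.

Formula (9) uses only the window and the far field of the base cell. A plan therefore determines a vector $y_\omega$ for every entry whose base cell lies in $C$, and so it has a signature.

*Plans for the root bound the true claims.* Define $h(B)$ to be the label that the state of $B$ gives to $B$. This labelling covers the portfolio $q'$ of the plan.

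We check that every other cell $C\in\mathcal N(B)$ gives $B$ the same label. Follow the paths from $B$ and from $C$ up to, but not including, their lowest common ancestor. Each cell on these paths contains exactly one of $B$ and $C$. Both lie in $\mathcal N(B)$, so each cell on the paths has $B$ in its interface. By condition 2, the label of $B$ is constant along each path and agrees at their two top cells, which are siblings.

Thus all windows, and by condition 3 all far fields, come from the single labelling $h$. Lemma 4.1 gives $y_\omega=Y(h,\omega)\ge X(q',\omega)$.

*Computation.* We trim the tables as in approximation schemes for the knapsack problem [8]. Put $\delta'=\delta/(2L+2)$. Call two signatures equivalent if they have the same zero coordinates, and if the logarithms of their other coordinates to base $1+\delta'$ have the same integer parts.

At the leaves enumerate all plans. At any other cell try all its states and all compatible quadruples of plans retained at its children. At every cell retain one plan for each combination of state and signature class that occurs. List the portfolios retained at the root.

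The function $\varphi$ takes $O(\ln(\kappa\ln S))$ values, so a signature contains $O(\ln^n(\kappa\ln S))$ counts. Each count falls into one of $O(\ln S/\delta')=O(\kappa\ln^3S)$ classes. The other $nG$ coordinates are zero or lie between $2^{-S^{O(1)}}$ and $2^{S^{O(1)}}$, so each falls into one of $S^{O(1)}$ classes. This proves (12).

*Quality of the list.* Given $q$, take the shift of Lemma 4.2. By Lemma 4.3, the pair $(q^\circ,h^\circ)$ defines a plan for the root. Its vectors $y^*_\omega=Y(h^\circ,\omega)$ are at most $X^{2\alpha}(q,\omega)$ by Lemma 4.1.

We claim that every cell of level $k$ retains a plan that has the same state as this reference plan and a signature at most $(1+\delta')^{k+1}$ times the reference signature for that cell. Indeed, the plans supplied by induction at the children are compatible with the reference state of the cell. The entries based at the cell itself contribute the same amount as in the reference plan. Trimming loses one more factor $1+\delta'$.

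At the root we obtain a portfolio $q'$ with the same totals as $q^\circ$, which gives (13). Since $(1+\delta')^{L+1}\le1+\delta$, we also obtain (14). ∎

### 4.4 Method

Given a rational accuracy $\eta\in(0,1/2]$, put

$$\alpha=\frac1{\lceil20/\eta\rceil},\qquad w_i=\frac{1+2\alpha}{1+\eta}\,u_i,\qquad N=\Big\lceil\frac{4GT^2(nm\ln(M+1)+S)}{(\alpha\varepsilon)^2}\Big\rceil.$$

The method has four steps.

1. Simulate $N$ independent catastrophes from each $P_\theta$.
2. Compute the list of Theorem 4.1 for this catalogue.
3. Estimate $\psi$ for every listed portfolio in $Q$, using $N$ new simulations of the whole horizon.
4. Among those with estimate at most $(1-\alpha)\varepsilon$, return one with the largest $V$. Return zero if there is none.

**Theorem 4.2** *Fix $n,G,K,\gamma,\eta$ and assume (i). The method runs in time (12). With probability at least $1-2^{-S}$ it returns $q\in Q$ such that*

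$$\psi(q)\le\varepsilon,\qquad V(q)\ge(1-\eta)\,V^*_\eta\big((1-\eta)\varepsilon\big).$$

*The time (12) is polynomial in $S$ if $\ln\kappa\le(\ln S)^{1/(n+1)}$, and it is always quasi-polynomial.*

**Proof of Theorem 4.2** Let $q^*$ attain $V^*_\eta((1-\eta)\varepsilon)$.

*Sampling.* Denote by $\hat\psi$ and $\hat\psi^\eta$ the ruin probabilities when the climate has its true distribution and each $\omega_t$ is drawn uniformly from $\Omega_{\theta_t}$. They are random functions of the catalogue.

The probability that some entry is drawn twice is at most $T^2/N$. Given the climate and given that no entry is repeated, the drawn events, averaged over the catalogue, have their true distribution. Hence the bias of $\hat\psi(q)$ is at most $T^2/N\le\alpha\varepsilon/2$.

Changing one of the $GN$ entries changes $\hat\psi(q)$ by at most $T/N$. The bounded differences inequality [15] therefore gives

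$$\mathbf P\{|\hat\psi(q)-\psi(q)|>\alpha\varepsilon\}\le2\exp\big(-(\alpha\varepsilon)^2N/(2GT^2)\big).$$

The same bound holds for $\hat\psi^\eta(q^*)$ and for the estimates of step 3. There are at most $(M+1)^{nm}$ grid portfolios. With probability at least $1-6e^{-2S}\ge1-2^{-S}$, all these errors are simultaneously at most $\alpha\varepsilon$. Assume this from now on. Every portfolio accepted in step 4 then satisfies $\psi\le\varepsilon$.

*Rounding.* Round $q^*$ down to a grid portfolio $\bar q$. A portfolio whose only nonzero coverage equals $1/(2TS)$ belongs to $Q$ and is never ruined, even by enlarged catastrophes. Thus $V(q^*)\ge\max v_{ij}/(2TS)$. By the choice of $M$,

$$V(\bar q)\ge(1-\alpha)V(q^*),\qquad T\pi_i(\bar q)\ge T\pi_i(q^*)-\alpha u_i.$$

Apply Theorem 4.1 to $\bar q$, obtaining $q',y,y^*$. Then $q'\in Q$ and $V(q')\ge(1-\alpha)^2V(q^*)\ge(1-\eta)V(q^*)$. It remains to show that $q'$ is accepted.

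*Ruin.* Put $D_{it}=1+t\pi_i(q^*)/u_i\in[1,1+\kappa]$. Since $\eta\ge20\alpha$,

$$u_i+t\pi_i(q')\ge(1-\alpha)^2u_iD_{it}\ge(1+7\alpha)w_iD_{it}. \tag{15}$$

Moreover,

$$y^*_{i\omega}\le X_i^{2\alpha}(q^*,\omega)\le(w_i/u_i)X_i^\eta(q^*,\omega). \tag{16}$$

In the catalogue model, condition on the climate sequence and put $Y_t=y_{\omega_t}/w$ and $Y^*_t=y^*_{\omega_t}/w$. The inequality between signatures in (14) implies (5).

By (14) and (15), ruin under $q'$ implies the event on the left of (6). By (16), the event on the right implies ruin under $q^*$ with enlarged catastrophes. Theorem 3.1, averaged over the climate, gives

$$\hat\psi(q')\le(1+\alpha)\hat\psi^\eta(q^*)+\alpha\varepsilon.$$

The estimate for $q'$ in step 3 is therefore at most

$$\big((1+\alpha)(1-\eta+\alpha)+3\alpha\big)\varepsilon\le(1-\alpha)\varepsilon.$$

Hence $q'$ is accepted. ∎

For regular damage fields the comparison can be made with the original problem.

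**Theorem 4.3** *Fix $n,G,K,\gamma,\kappa$ and $\eta\in(0,1/2]$, and assume (i) and (ii). There is a method that uses $S^{O(1)}$ operations and simulations and, with probability at least $1-2^{-S}$, returns $q\in Q$ such that*

$$\psi(q)\le\varepsilon,\qquad V(q)\ge(1-\eta)\max\{V(q^*):\ q^*\in Q,\ \psi(q^*)\le(1-\eta)\varepsilon\}.$$

**Proof of Theorem 4.3** For $0<\eta'\le\eta$ define $\beta$ and $\lambda$ by

$$1+\beta=(1+\eta')(1+K\eta'),\qquad \lambda=\frac1{1+\beta(1+\kappa)}.$$

Let $q^*\in Q$, and consider a trajectory on which no insurer is ruined under $q^*$. By (2), for all $i,t$,

$$\sum_{s\le t}X_i^{\eta'}(\lambda q^*,\omega_s)\le\lambda(1+\beta)\big(u_i+t\pi_i(q^*)\big)\le u_i+t\pi_i(\lambda q^*).$$

The last inequality uses $t\pi_i(q^*)\le\kappa u_i$. Hence $\psi^{\eta'}(\lambda q^*)\le\psi(q^*)$, and

$$V^*_{\eta'}\big((1-\eta')\varepsilon\big)\ge\lambda V^*_0\big((1-\eta)\varepsilon\big).$$

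Choose a rational $\eta'$, depending only on $\eta,K,\kappa$, such that $(1-\eta')\lambda\ge1-\eta$. Apply Theorem 4.2 with accuracy $\eta'$. ∎

**Remark 4.1** Theorem 4.2 also holds for indivisible contracts, with $q_{ij}\in\{0,1\}$ required both in (3) and in the output. One takes $M=1$ and omits the rounding of $q^*$. No other step of its proof divides a contract.

## 5 Hard Examples

Two features of Theorem 4.3 cannot be removed even in the simplest case. Recall that the densest $k$-subgraph problem asks for $k$ vertices of a graph spanning as many edges as possible. By a result of Manurangsi [14], it has no polynomial-time constant-factor approximation under the exponential time hypothesis. Randomized algorithms are excluded by the randomized form of that hypothesis.

Part (a) below adapts the use of thin ranges in [11]. Part (b) shows that the NP-hardness of chance-constrained linear programs [13] persists under (i) and (ii).

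**Theorem 5.1** *Let $n=T=G=\kappa=\gamma=1$ and $K=2$.*

*(a) Suppose that for some constant $D\ge1$ a randomized algorithm with running time $S^{O(1)}$ finds, for every model satisfying (i), a portfolio with $\psi(q)\le D\varepsilon$ and $V(q)\ge V_0^*(\varepsilon)/D$. Then densest $k$-subgraph has a randomized polynomial-time constant-factor approximation.*

*(b) If the guarantee of Theorem 4.3 can be achieved under (i) and (ii) in time polynomial in $S$ and $1/\eta$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof of Theorem 5.1** Take a graph with at least one edge and an integer $k\ge2$. Adding isolated vertices, assume that the vertices are $0,\dots,\Delta-1$, where $\Delta>2k$ is a power of two. Represent each edge $\{x,x'\}$, $x<x'$, by the location $(x,x')$ with $v_{1j}=1$. All other locations have $W_j=v_{1j}=0$. Premiums are zero. Every catastrophe has $r=\Delta$, so (i) holds trivially.

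(a) Let $u_1=1$, let $W_j=4\Delta$ on edges, and let $\varepsilon=k/\Delta$. There are $2\Delta$ equally likely catastrophes, each destroying one row or one column. If $E$ is the largest number of edges spanned by $k$ vertices, then covering these edges shows that $V_0^*(\varepsilon)\ge E$.

For the returned portfolio, at most $2Dk$ lines cause ruin. On each other line the coverages of edges sum to at most $1/(4\Delta)$. The indices of the ruinous lines therefore form a set of at most $2Dk$ vertices that spans at least $E/D-1/2$ edges. If this set has more than $k$ vertices, a random $k$-subset retains each of its edges with probability at least $1/(8D^2)$. This gives an $O(D^3)$-approximation when $E>D$. When $E\le D$, a single edge suffices.

(b) Put $E=k(k-1)/2$, $u_1=E$, $W_j=2$ on edges, $\varepsilon=(k+\frac12)/\Delta$ and $\eta=\Delta^{-5}$. There are $\Delta$ equally likely catastrophes. Catastrophe $x$ has damage $\frac12+\frac1{2\Delta}$ on row $x$ and column $x$, and damage $\frac12$ elsewhere. Assumption (ii) holds. The claim is $V(q)+q(x)/\Delta$, where $q(x)$ is the total coverage of the edges at $x$.

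If the graph has a $k$-clique, covering its edges gives $V=E$ and $\psi=k/\Delta\le(1-\eta)\varepsilon$. The returned portfolio then has $V(q)\ge(1-\eta)E$ and at most $k$ ruinous vertices. Every other vertex has $q(x)\le\eta E\Delta$. The ruinous vertices therefore span at least $E-\eta E(1+\Delta^2)>E-1$ edges, so they form a $k$-clique. Checking this property of the output decides the clique problem. ∎

## 6 Concluding Remarks

Dependence between catastrophic losses destroys the convexity of portfolio selection, but it has a geographical structure that can be used in its place. Under a regular attenuation law, and with the parameters of Theorem 4.3 fixed, a polynomial list computed from simulated events contains a nearly optimal portfolio for the ruin constraint itself. The planar setting is used in Lemma 4.3, where a boundary meets $O(2^d)$ cells at depth $d$.

The result concerns complexity. The exponent of the polynomial is large and grows with $1/\eta$, and we do not claim that the method is competitive in practice with the local procedure of [5]. The running time also depends on the magnitude of the monetary data rather than on their bit length. We have not determined whether the exponent can be made independent of $\eta$, or whether Theorem 4.3 remains true for an unbounded number of insurers or an unbounded ratio of premiums to capital.
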